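# Beyond Variance Reduction: The Optimal Convergence Rates of Importance Sampling with a Probability Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic reweighted gradient (SRG) uses an unbiased importance sampling estimator of the gradient whose probabilities are kept above a floor $\varepsilon_k$. It improves the constant in the $k^{-1/2}$ rate at which SGD approaches the minimizer. We determine how far the exponent itself can be improved by changing only the probabilities. We consider strongly convex sums of smooth convex functions, step sizes $a/k$ with $a$ large enough, and floors of order $k^{-\gamma}$ with $0\le\gamma\le1$. The best exponent attainable on all such problems is $1/2$ in expectation, $\max\{1/2,\gamma\}$ almost surely, and $\max\{1/2+\gamma/4,\gamma\}$ in probability. In particular, with the step sizes and floors of SRG, the squared error can be made $O(k^{-2}\log^4k)$ almost surely. Our sampling rules never look at the gradients, while our lower bounds allow rules that know the whole problem. The gain has a price: unless all component gradients vanish at the minimizer, a better exponent in probability forces a worse exponent in expectation.

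## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be a strongly convex finite sum
$$F(x)=\sum_{i=1}^n f_i(x)$$
with minimizer $x^*$. Stochastic gradient descent (SGD) with importance sampling is the recursion
$$i_k\sim p_k,\qquad x_{k+1}=x_k-\frac{\alpha_k}{p_k^{i_k}}\nabla f_{i_k}(x_k).\tag{1}$$
Every step is conditionally unbiased, however $p_k$ depends on the past. To keep the weights under control, $p_k$ is restricted to the set $\Delta(\varepsilon_k)$ of probability vectors with all entries at least $\varepsilon_k$. We call $\varepsilon_k$ the *floor*.

Work on (1) has mostly aimed at making the variance small, with fixed probabilities [4, 5] or adaptive ones [3, 6]. El Hanchi [1] introduced SRG, which estimates the variance-minimizing probabilities from a table of past gradients and keeps $\varepsilon_k$ proportional to $\alpha_k$. For suitable step sizes of order $1/k$, his Theorem 1 gives a mean squared error of order $\sigma_*^2/k$, where $\sigma_*=\sum_i\|\nabla f_i(x^*)\|$. A later version also improves the condition number [2]. In a related setting, Aolaritei et al. [7] match the asymptotic variance of an oracle sampler. None of these results improves the exponent in the rate $k^{-1/2}$ for $\|x_k-x^*\|$.

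Faster rates are known outside the class (1). Control variates give linear convergence. Cyclic and reshuffled orders give a distance of order $1/k$ [8, 9], because their errors cancel over time [10], but their steps are biased. When $\sum_k\varepsilon_k<\infty$, a rule of the form (1) can imitate a cyclic order and depart from it only finitely often. The floors used by SRG are not summable, so this imitation fails.

We show that the floor determines the best possible exponent. Under the assumptions of Section 3.1, with $\alpha_k=a/k$ and $\varepsilon_k=bk^{-\gamma}$, the supremum of the exponents $\nu$ for which $\|x_k-x^*\|=O(k^{-\nu})$ is attainable is as follows.

| Mode of convergence | Optimal exponent | The lower bound holds for |
|---|---|---|
| In expectation | $1/2$ | every problem with $\sigma_*>0$ |
| Almost surely | $\max\{1/2,\gamma\}$ | every problem with $\sigma_*>0$ |
| In probability | $\max\{1/2+\gamma/4,\gamma\}$ | an explicit problem in $\mathbb R^2$ |

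The second row follows from an exact series test (Theorem 1). For $\gamma>1/2$, the almost sure rate $\varepsilon_k\log^2k$ is attainable and, if $\sigma_*>0$, the rate $\varepsilon_k\log k$ is not. The setting of [1] is $\gamma=1$. The third row shows that every polynomially decaying floor permits a better exponent than $1/2$. For $\gamma\le2/3$ our bounds in probability match with no logarithmic loss (Theorems 2 and 3).

These gains are incompatible with the usual guarantee in expectation. When $\sigma_*>0$, an exponent $\nu\in(1/2,1)$ in probability limits the exponent in expectation to $1-\nu$ (Theorem 4). Thus SRG, and any other rule with mean squared error $O(1/k)$, provably misses the faster rates.

Our constructions borrow two ideas. Algorithm 1 caps the imbalance between components, like the "big stick" design for clinical trials [11]. Algorithm 2 makes a martingale move slowly inside a window and quickly outside it, a control that Gurel-Gurevich, Peres and Zeitouni [12] used to localize random walks. To our knowledge, the rates for (1) and the matching lower bounds are new. All results concern a fixed optimization problem as $k\to\infty$. We do not optimize the dependence on $n$, and we do not treat Langevin dynamics.

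## 2 Algorithms

Both algorithms store $n$ scalars and evaluate one gradient per iteration. Their probabilities depend only on the indices drawn so far. Since $\sum_i\nabla f_i(x^*)=0$, the noise at $x^*$ cancels when all components have received the same total weight. The algorithms try to keep these totals close.

**Algorithm 1:** Barrier sampling

> **Parameters:** step sizes $(\alpha_k)$, floors $(\varepsilon_k)$, nondecreasing thresholds $R_k\ge1$
> **Initialization:** $x_{k_0}\in\mathbb R^d$, $D_{k_0}=0\in\mathbb R^n$
> **for** $k=k_0,k_0+1,\dots$ **do**
> 1. $B_k=\{i:D_k^i>R_k\}$
> 2. $p_k^i=\varepsilon_k$ for $i\in B_k$, and $p_k^i=\frac{1-|B_k|\varepsilon_k}{n-|B_k|}$ for $i\notin B_k$
> 3. draw $i_k$ and compute $x_{k+1}$ by (1)
> 4. if $i_k\in B_k$, set $D_{k+1}=D_k$; otherwise set $D_{k+1}^i=D_k^i+(\mathbf 1\{i=i_k\}-1/n)/p_k^{i_k}$ for all $i$
>
> **end**

The coordinates of $D_k$ sum to zero, so $B_k\ne[n]$. Drawing an index from $B_k$ causes a large step, which the algorithm makes no attempt to repair. For suitable thresholds this happens only finitely often.

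**Algorithm 2:** Window sampling

> **Parameters:** step sizes $(\alpha_k)$, floors $\varepsilon_k=bk^{-\gamma}$, thresholds $R_k=2nk^{1/2-\gamma/4}$
> **Initialization:** $x_{k_0}\in\mathbb R^d$, $M_{k_0}=0\in\mathbb R^n$
> **for** $k=k_0,k_0+1,\dots$ **do**
> 1. $m_k=\max_i|M_k^i|$, and $j_k$ is the first index attaining this maximum
> 2. if $m_k\le R_k$, let $p_k$ be uniform; otherwise set $p_k^{j_k}=\max\{\varepsilon_k,2/m_k\}$ and split the remaining mass equally among the other indices
> 3. draw $i_k$ and compute $x_{k+1}$ by (1)
> 4. $M_{k+1}^i=M_k^i+\mathbf 1\{i=i_k\}/p_k^i-1$ for all $i$
>
> **end**

Each $M^i$ is a martingale, so no choice of probabilities can give it a drift towards zero. Algorithm 2 instead raises the variance of the worst coordinate, which shortens its excursions.

## 3 Convergence Analysis

### 3.1 Assumptions

The following assumptions are in force throughout, with $n\ge2$.

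**Assumption 1.** *$F$ is $\mu$-strongly convex.*

**Assumption 2.** *Each $f_i$ is convex and differentiable, with $L$-Lipschitz gradient.*

**Assumption 3.** *The iteration starts at a time $k_0\ge1$ from a deterministic point. For all $k\ge k_0$,*
$$\alpha_k=\frac ak,\qquad\varepsilon_k=\frac b{k^\gamma}\le\frac1{2n},\qquad\alpha_k\le\frac{\varepsilon_k}L,$$
*where $a\mu>1$, $b>0$ and $\gamma\in[0,1]$.*

For $\gamma=1$ and $b\ge20aL$, these schedules satisfy the hypotheses of Theorem 1 of [1].

A *sampling rule* is any process $p_k\in\Delta(\varepsilon_k)$ adapted to a filtration $(\mathcal F_k)$, where $i_k$ is $\mathcal F_{k+1}$-measurable and has law $p_k$ given $\mathcal F_k$. The rule may be randomized and may depend on all the $f_i$ and on $x^*$.

We write $\mathbb E_k$ for expectation given $\mathcal F_k$, and $X_k=O_P(r_k)$ when the sequence $X_k/r_k$ is tight. Set
$$g^i=\nabla f_i(x^*),\qquad e_k=\|x_k-x^*\|,\qquad\bar e_k=\frac1k\sum_{t=k}^{2k-1}e_t,\qquad\beta=\max\Big\{\frac12+\frac\gamma4,\ \gamma\Big\}.$$
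The positive constants $c,C$ may change from line to line. They depend only on the problem, the starting point and the schedule. Because of the floor, each $x_k$ is a bounded random variable.

We use the following standard consequences of the assumptions [13].

**Lemma 1.** *Let $G_i(y)=\nabla f_i(x^*+y)-g^i$. For all $x,y\in\mathbb R^d$ and $0\le h\le1/(nL)$:*

1. *$\big|\sum_i\|\nabla f_i(x)\|-\sigma_*\big|\le nL\|x-x^*\|$ and $\|\nabla F(x)\|\le nL\|x-x^*\|$;*
2. *$\|G_i(y)\|^2\le L\langle G_i(y),y\rangle$ and $\sum_i\langle G_i(y),y\rangle\ge\mu\|y\|^2$;*
3. *$\|x-h\nabla F(x)-x^*\|\le(1-h\mu)\|x-x^*\|$.*

### 3.2 Bounding the imbalance of the weights

**Lemma 2.** *Algorithm 1 satisfies $\|D_k\|_\infty\le n(R_k+n)$ and*
$$\mathbb E\sum_k\varepsilon_k|B_k|\le\frac{n^2}2\sum_k\frac{\varepsilon_k}{R_k}.$$

*Proof.* The indices outside $B_k$ have a common weight $w_k=1/p_k^i\in[1,n]$. A coordinate of $D_k$ can increase only when it is at most $R_k$, and then by at most $n$. Hence $D_k^i\le R_k+n$ for all $i$. The coordinates sum to zero, which gives the first claim. The same fact gives
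$$\mathbb E_k\|D_{k+1}\|^2-\|D_k\|^2=\sum_{i\notin B_k}\Big(2D_k^i+w_k\big(1-\tfrac1n\big)\Big)\le n^2-2\sum_{i\in B_k}D_k^i\le n^2-2R_k|B_k|.$$
The sequence $q_k=\varepsilon_k/R_k$ is nonincreasing, so
$$q_{k+1}\mathbb E\|D_{k+1}\|^2\le q_k\mathbb E\|D_k\|^2+n^2q_k-2\varepsilon_k\mathbb E|B_k|.$$
Sum over $k$ and use $D_{k_0}=0$. □

For Algorithm 2 we bound both the mean of the imbalance and its typical size, which is much smaller.

**Lemma 3.** *Let $\gamma\le2/3$. Algorithm 2 satisfies $\mathbb Em_k\le Ck^\beta$. Moreover, if $X_k$ denotes either $m_k$ or $\frac1k\sum_{t=k}^{2k-1}m_t$, then*
$$\mathbb E\big[(X_k/k^{1-\beta})^{1/4}\big]\le C.$$

*Proof.* Here $4\beta=2+\gamma$, $\beta\in[1/2,2/3]$ and $R_t=2nt^{1-\beta}$. Call the coordinate $j_t$ *fast* at time $t$ if $m_t>R_t$. A fast coordinate has probability at most $1/n$, and all other coordinates have probability at least $1/n$. In particular, $p_t\in\Delta(\varepsilon_t)$.

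The increment of $M^i$ has conditional mean zero and conditional variance $1/p_t^i-1$. Therefore:

- a coordinate that is not fast moves by at most $n$, with variance at most $n$;
- a fast coordinate moves by at most $m_t/2$, with variance at least $\frac14\min\{1/\varepsilon_t,m_t\}$.

*The mean.* Define
$$H_R(u)=\begin{cases}u^2/R&|u|\le R/2,\\|u|-R/4&|u|>R/2,\end{cases}\qquad S_t=\sum_iH_{R_t}(M_t^i).$$
The function $H_R$ has a $(2/R)$-Lipschitz derivative, is nonincreasing in $R$, and satisfies $|u|-R/4\le H_R(u)\le|u|$. During one step, a fast coordinate stays in an interval on which $H_{R_t}$ is affine, so it contributes no drift. Every other coordinate contributes at most $n/R_t$. Thus
$$\mathbb E_tS_{t+1}\le S_t+n^2/R_t.\tag{2}$$
Summing gives $\mathbb Em_k\le\mathbb ES_k+R_k/4\le Ck^\beta$.

*The typical size.* We may assume $k\ge2k_0$. Fix $K\ge1$, put $r=nKk^\beta$, and let $\tau$ be the first time that $m_t>r$. Since $m_t$ is a nonnegative submartingale, Doob's inequality gives
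$$\mathbb P(\tau\le2k)\le C/K.\tag{3}$$
Define
$$U_t=S_t-\frac{\|M_t\|^2}{4r}+\frac{nR_{2k}}4.$$
For $t\le\min\{\tau,2k\}$ we have $m_t\le2r$, and therefore
$$m_t/2\le U_t\le nm_t+nR_{2k}/4.\tag{4}$$
Let $\lfloor k/2\rfloor\le t<2k$. On $\{\tau>t\}$ we have $m_t\le r$, so (2) and the variance of the fast coordinate give
$$\mathbb E_tU_{t+1}\le U_t+\frac{n^2}{R_t}-\frac1{16}\min\Big\{\frac1{\varepsilon_tr^2},\frac1r\Big\}\,m_t\mathbf 1\{m_t>R_t\}.$$
Both $\varepsilon_tr^2$ and $r$ are at most $CK^2k^{2-2\beta}$. The first bound uses $4\beta=2+\gamma$, and the second uses $\beta\le2/3$. The coefficient of $m_t\mathbf 1\{m_t>R_t\}$ is therefore at least $nq$ in absolute value, where $q=cK^{-2}k^{2\beta-2}\in(0,1)$. Using $m_t\mathbf 1\{m_t>R_t\}\ge m_t-R_t$ and (4), we obtain on $\{\tau>t\}$
$$\mathbb E_tU_{t+1}\le(1-q)U_t+Ck^{\beta-1}.$$

Put $u_t=\mathbb E[U_t\mathbf 1\{\tau>t\}]$. Since $U_{t+1}\ge0$ on $\{\tau>t\}$, we have $u_{t+1}\le(1-q)u_t+Ck^{\beta-1}$. The bound on the mean gives $u_{\lfloor k/2\rfloor}\le Ck^\beta$. Hence, for $k\le t\le2k$,
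$$u_t\le Ck^\beta e^{-qk/2}+Ck^{\beta-1}/q\le Ck^{\beta-1}/q\le CK^2k^{1-\beta}.$$
By (4), $\mathbb E[X_k\mathbf 1\{\tau>2k\}]\le CK^2k^{1-\beta}$. Markov's inequality and (3) now give
$$\mathbb P(X_k>K^3k^{1-\beta})\le C/K\qquad\text{for all }K\ge1.$$
Integrating this tail bounds the moment of order $1/4$. □

### 3.3 Useful lemmas

The first lemma relates the error of Algorithm 2 to its imbalance.

**Lemma 4.** *Let $\gamma\le2/3$ and $\lambda=(1+a\mu)/2$. For Algorithm 2, put $y_k=x_k-x^*+\alpha_k\sum_iM_k^ig^i$. There is a deterministic $k_1$ such that, for $k\ge k_1$,*
$$\mathbb E_k\|y_{k+1}\|\le\Big(1-\frac\lambda k\Big)\|y_k\|+\frac{C(m_k+1)}{k^2}.$$

*Proof.* Since $\sum_ig^i=0$, we have $\sum_i(M_{k+1}^i-M_k^i)g^i=g^{i_k}/p_k^{i_k}$. Hence
$$y_{k+1}=\Big[y_k-\frac{\alpha_k}{p_k^{i_k}}G_{i_k}(y_k)\Big]+\frac{\alpha_k}{p_k^{i_k}}\big[G_{i_k}(y_k)-G_{i_k}(x_k-x^*)\big]+(\alpha_{k+1}-\alpha_k)\sum_iM_{k+1}^ig^i.$$
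By Lemma 1, the first term has conditional second moment at most
$$\big(1-\alpha_k\mu(2-\alpha_kL/\varepsilon_k)\big)\|y_k\|^2.$$
As $\alpha_k/\varepsilon_k\to0$ and $\lambda<a\mu$, its expected norm is at most $(1-\lambda/k)\|y_k\|$ for large $k$.

For the other two terms, note that $\mathbb E_k[1/p_k^{i_k}]=n$. The second has expected norm at most $nL\alpha_k^2\sigma_*m_k$. Also $\mathbb E_km_{k+1}\le m_k+n$, so the third has expected norm at most $C(m_k+1)/k^2$. □

The next two lemmas hold for every sampling rule. The first expresses a dilemma. If no draw can take the iterate out of a small ball, the squared error grows in expectation. If some draw can, that draw has probability at least the floor.

**Lemma 5.** *Suppose $\sigma_*>0$. Let $R_k\ge1$ be nondecreasing with $R_k=o(\sqrt k)$. For all large $T$ and every sampling rule,*
$$\mathbb P\big(e_k\le\alpha_kR_k\text{ for all }T\le k\le2T\,\big|\,\mathcal F_T\big)\le\exp\Big(-c\min\Big\{\frac{T\varepsilon_{2T}}{R_{2T}},1\Big\}\Big).$$

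*Proof.* Write $\alpha=\alpha_T$, $\varepsilon=\varepsilon_{2T}$, $R=R_{2T}$ and $r=\alpha R$. Let $\mathcal B$ be the closed ball of radius $r$ around $x^*$. The event in question implies $x_T,\dots,x_{2T}\in\mathcal B$. Define
$$\theta=\min\Big\{\frac12,\frac1{16\sigma_*}\Big\}\min\{\varepsilon R,1\},\qquad V(x)=\Big(1-\frac{\theta\|x-x^*\|^2}{r^2}\Big)\mathbf 1\{x\in\mathcal B\}.$$
Suppose $T\le k<2T$ and $x_k\in\mathcal B$. Since $r\to0$, for large $T$ we have $\sigma_*/2\le\sum_i\|\nabla f_i(x_k)\|\le2\sigma_*$. Consider the $n$ possible values of $x_{k+1}$.

If all of them lie in $\mathcal B$, we use the Cauchy–Schwarz bound $\sum_i\|\nabla f_i(x_k)\|^2/p_k^i\ge\sigma_*^2/4$. It gives
$$\mathbb E_ke_{k+1}^2-e_k^2\ge-2\alpha nLr^2+\frac{\alpha^2\sigma_*^2}{16}\ge\frac{\alpha^2\sigma_*^2}{32}$$
for large $T$, because $\alpha R^2\to0$. Thus $\mathbb E_kV(x_{k+1})-V(x_k)\le-\theta\sigma_*^2/(32R^2)$.

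Otherwise, $x_{k+1}\notin\mathcal B$ with conditional probability at least $\varepsilon$. On $\mathcal B$, the function $V$ is at least $1/2$ and is $(2\theta/r)$-Lipschitz. Also $\mathbb E_k\|x_{k+1}-x_k\|\le2\alpha\sigma_*$. Thus
$$\mathbb E_kV(x_{k+1})-V(x_k)\le\frac{4\theta\sigma_*}R-\frac\varepsilon2\le-\frac\varepsilon4\le-\frac\theta{4R^2}.$$

In both cases, $V\le1$ gives $\mathbb E_kV(x_{k+1})\le(1-c\theta/R^2)V(x_k)$. Iterate this inequality on the event that the iterates have stayed in $\mathcal B$. The probability in question is then at most
$$(1-\theta)^{-1}\exp(-c\theta T/R^2)\le\exp\big(-\theta(cT/R^2-2)\big).$$
The result follows because $T/R^2\to\infty$. □

The last lemma is a discrete local time estimate: time spent near $x^*$ increases the expected distance from $x^*$.

**Lemma 6.** *Suppose $g^j\ne0$. Put $v=g^j/\|g^j\|$, $\xi_k=\langle v,x_k-x^*\rangle$ and $\varphi_\delta(u)=\sqrt{u^2+\delta^2}$. If $\alpha_k\le\delta\le\|g^j\|/(4nL)$, then every sampling rule satisfies*
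$$\mathbb E_k\varphi_\delta(\xi_{k+1})-\varphi_\delta(\xi_k)\ge\frac{c\alpha_k^2}\delta\mathbf 1\{e_k\le\delta\}-nL\alpha_ke_k.$$

*Proof.* Let $\bar\xi=\mathbb E_k\xi_{k+1}$. Then $|\bar\xi-\xi_k|\le nL\alpha_ke_k\le e_k$. Since $\varphi_\delta$ is 1-Lipschitz, $\varphi_\delta(\bar\xi)\ge\varphi_\delta(\xi_k)-nL\alpha_ke_k$. Moreover,
$$\mathbb E_k\varphi_\delta(\xi_{k+1})-\varphi_\delta(\bar\xi)=\sum_ip_k^iQ(z_i),$$
where
$$Q(z)=\varphi_\delta(\bar\xi+z)-\varphi_\delta(\bar\xi)-\varphi_\delta'(\bar\xi)z\ge0,\qquad z_i=-\alpha_k\Big\langle v,\frac{\nabla f_i(x_k)}{p_k^i}-\nabla F(x_k)\Big\rangle.$$
This proves the claim when $e_k>\delta$.

Suppose $e_k\le\delta$. Then $|\bar\xi|\le2\delta$, and $\varphi_\delta''\ge c/\delta$ on $[-3\delta,3\delta]$. Together with convexity, this gives $Q(z)\ge c\min\{z^2/\delta,|z|\}$ for all $z$. The upper bound on $\delta$ gives $\langle v,\nabla f_j(x_k)\rangle\ge\frac34\|g^j\|$ and $\|\nabla F(x_k)\|\le\frac14\|g^j\|$. Hence $|z_j|\ge\alpha_k\|g^j\|/(2p_k^j)$, and
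$$p_k^jQ(z_j)\ge c\min\{\alpha_k^2/\delta,\alpha_k\}=c\alpha_k^2/\delta.\qquad\square$$

### 3.4 Main Theorems

**Theorem 1 (almost sure rates).** *Suppose Assumptions 1–3 hold. Let $R_k\ge1$ be nondecreasing with $R_k=o(\sqrt k)$.*

1. *If $\sum_k\varepsilon_k/R_k<\infty$, then Algorithm 1 satisfies $e_k=O(R_k/k)$ almost surely.*
2. *If $\sum_k\varepsilon_k/R_k=\infty$ and $\sigma_*>0$, then every sampling rule satisfies $\limsup_kke_k/R_k=\infty$ almost surely.*

*Proof.* (1) The conditional probability of $i_k\in B_k$ is $\varepsilon_k|B_k|$. By Lemma 2, the Borel–Cantelli lemma and $\alpha_k\le\varepsilon_k/L$, almost surely
$$i_k\notin B_k\text{ for all large }k,\qquad\sum_k\alpha_k\mathbf 1\{B_k\ne\emptyset\}<\infty.$$
Fix such a path and take $k$ large. The weight $w_k=1/p_k^{i_k}$ then lies in $[1,n]$, and it equals $n$ when $B_k=\emptyset$. Define
$$\tilde x_k=x_k+\alpha_k\sum_iD_k^i\nabla f_i(x_k),\qquad d_k=\|\tilde x_k-x^*\|.$$
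Lemmas 1 and 2 give
$$\|\tilde x_k-x_k\|\le\frac{CR_k}k(1+e_k),\qquad\|x_{k+1}-x_k\|\le\frac Ck(1+e_k).\tag{5}$$
In particular, $1+e_k\le2(1+d_k)$ for large $k$. The update of $D_k$ yields the identity
$$\tilde x_{k+1}=\tilde x_k-\frac{\alpha_kw_k}n\nabla F(x_k)+\sum_iD_{k+1}^i\big(\alpha_{k+1}\nabla f_i(x_{k+1})-\alpha_k\nabla f_i(x_k)\big).$$
By (5) and $\|D_{k+1}\|_\infty\le\|D_k\|_\infty+n$, the last sum has norm at most $CR_kk^{-2}(1+e_k)$. Replacing $\nabla F(x_k)$ by $\nabla F(\tilde x_k)$ causes an error of the same order. Lemma 1 therefore gives
$$d_{k+1}\le\Big(1-\frac{a\mu}k+\zeta_k\Big)d_k+\frac{CR_k}{k^2},\qquad\zeta_k=\mu\alpha_k\mathbf 1\{B_k\ne\emptyset\}+\frac{CR_k}{k^2}.$$
The sequence $(\zeta_k)$ is summable. Unrolling the recursion, and using $a\mu>1$ and the monotonicity of $R_k$, we get
$$d_k=O\Big(k^{-a\mu}+\sum_{t<k}\Big(\frac tk\Big)^{a\mu}\frac{R_t}{t^2}\Big)=O(R_k/k).$$
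By (5), the same bound holds for $e_k$.

(2) The sequence $\varepsilon_k/R_k$ is nonincreasing. By Cauchy's condensation test, the sum of $\min\{T\varepsilon_{2T}/R_{2T},1\}$ over the powers of two $T\ge k_0$ diverges. Applying Lemma 5 to successive dyadic blocks gives
$$\mathbb P(e_k\le\alpha_kR_k\text{ for all large }k)=0.$$
The same argument applies to $NR_k$ for every positive integer $N$, which proves the claim. □

**Theorem 2 (upper bound in probability).** *Suppose Assumptions 1–3 hold with $\gamma\le2/3$, so that $\beta=1/2+\gamma/4$. Then Algorithm 2 satisfies*
$$e_k=O_P(k^{-\beta}),\qquad\bar e_k=O_P(k^{-\beta}),\qquad\mathbb Ee_k=O(k^{\beta-1}).$$

*Proof.* Take $y_k$, $\lambda>1$ and $k_1$ from Lemma 4, and put $Z_k=k^\lambda\|y_k\|$. Since $(1+1/k)^\lambda(1-\lambda/k)\le1$, that lemma shows that $(Z_k-A_k)_{k\ge k_1}$ is a supermartingale, where
$$A_k=A_{k_1}+C\sum_{t=k_1}^{k-1}t^{\lambda-2}(m_t+1)$$
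and $A_{k_1}$ is a deterministic upper bound on $Z_{k_1}$.

Split the sum into blocks $[T,2T)$ with $T=k_1,2k_1,4k_1,\dots$. Lemma 3 and the subadditivity of $u\mapsto u^{1/4}$ give
$$\mathbb EA_k^{1/4}\le C+C\sum_{T\le k}T^{(\lambda-\beta)/4}\le Ck^{(\lambda-\beta)/4},$$
where the sum runs over these dyadic values. Thus $A_k=O_P(k^{\lambda-\beta})$.

We transfer this bound to $Z$ by Lenglart's argument [14]. Let $u>0$ and $w\ge A_{k_1}$. Stop at the first $t\ge k_1$ such that $Z_t>u$, $A_{t+1}>w$ or $t=k$. This is a stopping time because $A_{t+1}$ is $\mathcal F_t$-measurable. At that time $A\le w$, so $Z$ has expectation at most $w$. Hence
$$\mathbb P\Big(\max_{k_1\le t\le k}Z_t>u\Big)\le\frac wu+\mathbb P(A_k>w).$$
Choose $w=Kk^{\lambda-\beta}$ and $u=Kw$ with $K$ large. This shows that $\max_{k_1\le t\le k}Z_t=O_P(k^{\lambda-\beta})$, and therefore
$$\max_{k\le t\le2k}\|y_t\|=O_P(k^{-\beta}).$$
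Since $e_t\le\|y_t\|+\sigma_*\alpha_tm_t$, Lemma 3 gives the first two claims. For the third, $\mathbb Em_t\le Ct^\beta$ implies $\mathbb EZ_k\le\mathbb EA_k\le Ck^{\lambda+\beta-1}$, and we use the same bound on $e_k$. □

**Theorem 3 (lower bound in probability).** *Suppose Assumption 3 holds with $\gamma<1$.*

1. *Consider any problem satisfying Assumptions 1 and 2 with $\sigma_*>0$. There is $c>0$ such that, for every $s\in(0,1]$, all sufficiently large $k$ and every sampling rule,*
$$\mathbb P(\bar e_k\le cs\,k^{-\beta})\le2e^{-c/s}.$$
2. *If $\mu<nL$, there are a problem in $\mathbb R^2$ satisfying Assumptions 1 and 2 and a starting point such that, for every sampling rule,*
$$\lim_{s\downarrow0}\ \limsup_{k\to\infty}\ \mathbb P(e_k\le sk^{-\beta})=0.$$

*Proof.* (1) We turn the function of Lemma 6 into a bounded one. Set
$$\delta=sk^{-\beta},\qquad r=Ak^{\beta-1},\qquad A=\max\{1,a(\sigma_*+L)/b\}.$$
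Since $1/2\le\beta<1$, for large $k$ we have $\delta\le r\le1$, and Lemma 6 applies at every $t\in[k,2k)$.

Let $\chi$ be the even $C^1$ function that vanishes on $[-2r,2r]$ and has $\chi'(u)=\min\{1,(u-2r)/r\}$ for $u\ge2r$. It is 1-Lipschitz, its derivative is $(1/r)$-Lipschitz, and $\psi=\varphi_\delta-\chi$ takes values in $[0,4r]$. We bound $\Gamma_t=\mathbb E_t\chi(\xi_{t+1})-\chi(\xi_t)$ in three cases.

- If $e_t\le r$, then $|\xi_{t+1}-\xi_t|\le(\sigma_*+L)\alpha_t/\varepsilon_t\le r$, because $\beta\ge\gamma$. Hence $\Gamma_t=0$.
- If $r<e_t\le1$, the smoothness of $\chi$ and the floor give
$$\Gamma_t\le nL\alpha_te_t+\frac{C\alpha_t^2}{\varepsilon_tr}\le C\Big(\frac1k+\frac1{k^2\varepsilon_tr^2}\Big)e_t.$$
- If $e_t>1$, then $\Gamma_t\le\alpha_t\sum_i\|\nabla f_i(x_t)\|\le Ce_t/k$.

We have $\delta^2\le1/k$, and $4\beta\ge2+\gamma$ gives $\varepsilon_tr^2\ge c\delta^2$. In all three cases, therefore, $\Gamma_t\le Ce_t/(k^2\delta^2)$. Combine this with Lemma 6 and $\mathbf 1\{e_t\le\delta\}\ge1-e_t/\delta$ to obtain
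$$\mathbb E_t\psi(\xi_{t+1})-\psi(\xi_t)\ge\frac1{k^2\delta}\Big(c_1-\frac{C_1e_t}\delta\Big),$$
where $c_1,C_1>0$ do not depend on $s$, $k$ or the rule.

Put $V_t=1-\psi(\xi_t)/(8r)\in[1/2,1]$. Since $8rk^2\delta=8Ask$,
$$\mathbb E_tV_{t+1}\le V_t-\frac{c_1-C_1e_t/\delta}{8Ask}\le V_t\exp\Big(-\frac{c_1-2C_1e_t/\delta}{8Ask}\Big).$$
The exponential factor is $\mathcal F_t$-measurable. Iterating from $k$ to $2k$ therefore gives
$$\mathbb E\exp\Big(\frac{c_1-2C_1\bar e_k/\delta}{8As}\Big)\le2.$$
By Markov's inequality, $\mathbb P\big(\bar e_k\le c_1\delta/(4C_1)\big)\le2\exp\big(-c_1/(16As)\big)$, as required.

(2) We construct a problem in which one coordinate records the recent average of the error. Write $x=(u,z)$, and set $\ell=(nL+\mu)/2$ and $\kappa=(nL-\mu)/6$. Define
$$F(x)=\frac\ell2\|x\|^2-\kappa z\|x\|,\qquad f_1(x)=\frac{F(x)}n+(n-1)u,\qquad f_i(x)=\frac{F(x)}n-u\quad(i\ge2).\tag{6}$$
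The function $z\|x\|$ is $C^1$ with zero gradient at the origin. At any other point, with polar angle $\vartheta$, its Hessian in the polar frame is
$$\begin{pmatrix}2\sin\vartheta&\cos\vartheta\\\cos\vartheta&\sin\vartheta\end{pmatrix},$$
which has norm at most 3. Since $\ell-3\kappa=\mu$ and $\ell+3\kappa=nL$, Assumptions 1 and 2 hold. Also $x^*=0$ and $g^i\ne0$ for all $i$.

Start with $z_{k_0}\ge0$, and put $h_t=\alpha_t/(np_t^{i_t})$. Then $\alpha_t/n\le h_t\le1/(nL)$ and $\mathbb E_th_t=\alpha_t$. Because $\partial_zF(x)\le\ell z-\kappa\|x\|$,
$$z_{t+1}\ge(1-\ell h_t)z_t+\kappa h_te_t.$$
As $\ell<nL$, we have $1-\ell h_t\ge e^{-Ch_t}$. In particular $z_t\ge0$ for all $t$. Let $T=\lfloor k/2\rfloor$ and $W=\sum_{t=T}^{k-1}h_t$, so that $\mathbb EW\le C$. Unrolling the recursion from time $T$ gives
$$e_k\ge z_k\ge ce^{-CW}\bar e_T.$$
Consequently, for every $K>0$,
$$\mathbb P(e_k\le sk^{-\beta})\le C/K+\mathbb P\big(\bar e_T\le Ce^{CK}sT^{-\beta}\big).$$
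Apply part 1, letting first $k\to\infty$, then $s\downarrow0$, and finally $K\to\infty$. □

**Theorem 4 (the price in expectation).** *Suppose Assumptions 1–3 hold and $\sigma_*>0$. If a sampling rule satisfies $e_k=O_P(k^{-\nu})$ for some $\nu\in[1/2,1)$, then*
$$\limsup_{k\to\infty}k^{1-\nu}\,\mathbb Ee_k>0.$$
*In particular, no sampling rule satisfies $\mathbb Ee_k=o(k^{-1/2})$.*

*Proof.* Choose $K$ such that $\mathbb P(e_t\le Kt^{-\nu})\ge1/2$ for all $t$. For large $k$, apply Lemma 6 with $\delta=Kk^{-\nu}$, take expectations, and sum over $k\le t<2k$. Since $\varphi_\delta(\xi_{2k})-\varphi_\delta(\xi_k)\le e_{2k}$, we obtain
$$\frac{ck^{\nu-1}}K\le\mathbb Ee_{2k}+nL\sum_{t=k}^{2k-1}\alpha_t\mathbb Ee_t\le(1+anL)\max_{k\le t\le2k}\mathbb Ee_t.$$
This proves the first claim. A rule with $\mathbb Ee_k=o(k^{-1/2})$ would satisfy $e_k=O_P(k^{-1/2})$, contradicting the case $\nu=1/2$. □

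By Theorem 2, Algorithm 2 attains this trade-off for each $\nu\in[1/2,2/3]$ when $\gamma=4\nu-2$.

**Corollary 1.** *Fix $n\ge2$, $0<\mu<nL$ and a schedule satisfying Assumption 3. Call $\nu$ attainable in a given mode if, for every problem satisfying Assumptions 1 and 2 and every starting point, some sampling rule achieves $e_k=O(k^{-\nu})$ in that mode. The supremum of the attainable exponents is*
$$\frac12\ \text{ in expectation},\qquad\max\Big\{\frac12,\gamma\Big\}\ \text{ almost surely},\qquad\max\Big\{\frac12+\frac\gamma4,\gamma\Big\}\ \text{ in probability}.$$
*These values are unchanged if the rule must be the same for all problems and may use only the indices drawn so far.*

*Proof.* *Upper bounds.* Uniform sampling satisfies
$$\mathbb E_ke_{k+1}^2\le(1-2a\mu/k+C/k^2)e_k^2+C/k^2.$$
This gives $\mathbb Ee_k^2=O(1/k)$. For $\nu<1/2$ and large $k$, it also shows that $k^{2\nu}e_k^2+C\sum_{t\ge k}t^{2\nu-2}$ is a nonnegative supermartingale, so $e_k=O(k^{-\nu})$ almost surely.

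For $\gamma>1/2$, Theorem 1 with $R_k=k^{1-\gamma}(1+\log k)^2$ gives $e_k=O(k^{-\gamma}\log^2k)$ almost surely, and hence in probability. For $\gamma\le2/3$, Theorem 2 gives the exponent $1/2+\gamma/4$ in probability. All these rules use only the past indices.

*Lower bounds.* Theorem 4 settles convergence in expectation. For almost sure convergence, apply Theorem 1 with $R_k=k^{1-\gamma}(1+\log k)$ if $\gamma>1/2$, and with $R_k=k^{1-\nu}$ for each $\nu\in(1/2,1)$ otherwise. Theorem 3 settles convergence in probability when $\gamma<1$.

It remains to treat convergence in probability for $\gamma=1$. In problem (6), every component gradient is bounded away from zero near $x^*$, so each step taken there has length at least $c/k$. Hence $e_k+e_{k+1}\ge c/k$ on every path for all large $k$, and no exponent above 1 is attainable. □
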